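# A Lipschitz Threshold for the Bayesian Wiener Algorithm with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli's algorithm $\mathcal A(s_0)$ maximizes the expected gain under a Wiener model whose variance has a conjugate prior with scale $s_0$. It is known to be inconsistent. We show that $s_0$ acts as a bound on the slope of the objective function. The unmodified algorithm is consistent for all $L$-Lipschitz functions on $[a,b]$ and all balanced initial designs (longest subinterval at most twice the shortest) if and only if $L^2(b-a)\le\kappa s_0$, where $\kappa\approx0.0441$ is an explicit constant. Under this condition the error has the optimal order $1/n$, it never exceeds twice the largest expected gain, and the limit points of the observations are exactly the global maximizers. For one prescribed balanced design, such as the two endpoints, we locate the threshold between $\kappa$ and $0.065$.

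**Key words:** Bayesian analysis, Wiener process, expected improvement, Lipschitz constant, stopping rule.

## 1. Introduction

Let $f$ be a continuous function on $[a,b]$, and suppose that

$$f^*=\max_{x\in[a,b]}f(x)$$

has to be approximated from function values. A classical method models $f$ as a Wiener process with parameter $\sigma$ and observes it where the expected gain over the record is largest (see [4] and [9]). Locatelli [5] gave $\sigma^2$ a conjugate prior with scale $s_0$ and showed that the resulting algorithm $\mathcal A(s_0)$ may never approach $f^*$. On a regular function the posterior of $\sigma$ collapses to zero, and parts of the interval are abandoned.

Later work extended this negative result. Bull [2, Theorem 3] proved it for the usual plug-in estimates, in every ball of the reproducing kernel Hilbert space of a finitely smooth kernel. Chen, Mak and Wu [3, Proposition 3] proved inconsistency for the fully Bayesian criterion of [1] with a fixed conjugate prior. In these papers convergence is recovered by preventing the collapse: through a lower bound on $\sigma$ in [5], an inflated estimate in [2], and a prior scale growing with the sample size in [3].

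The counterexample in [5] has a peculiar feature. Its slope is at most $8$, and it is made to work by taking the feasible interval long. We ask whether this is necessary: *given $s_0$ and $[a,b]$, how steep must a function be in order to defeat the unmodified algorithm?*

In view of Bull's theorem one might expect any positive slope to be enough. There is instead a positive threshold. Below it, the collapse of $\sigma$ is harmless, and $\mathcal A(s_0)$ converges to the global maximizers without filling the interval. This behaviour is familiar from the methods of Piyavskii [6], Shubert [7] and Strongin (see [8]), in which a bound on the Lipschitz constant, or an inflated estimate of it, enters the selection rule explicitly. We know of no earlier result of this kind for $\mathcal A(s_0)$.

Section 2 describes the algorithm and studies the spacing of its observations. As a by-product, the bound $O(c^{-2})$ of [5] on the stopping time is improved to $O(c^{-1})$. Section 3 gives the threshold and its consequences. The two longer proofs are in the appendix.

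## 2. The Spacing of the Observations

We count iterations by the number of subintervals. At iteration $n$:

- $a=x_0<x_1<\dots<x_n=b$ are the observed points, and $f_n^*$ is the largest observed value;
- $\mu_n$ is the piecewise linear interpolant of the data, and $d_n=f_n^*-\mu_n\ge0$ is the *depth* below the record;
- $v_n^2(x)=(x-x_{i-1})(x_i-x)/(x_i-x_{i-1})$ for $x\in[x_{i-1},x_i]$.

The search starts at an iteration $m\ge1$ from a design chosen in advance. We call this design *balanced* if its longest subinterval is at most twice its shortest. Equispaced designs are balanced, including the design $\{a,b\}$ used in the counterexample of [5].

Given $\sigma$ and the data, $f(x)$ is modelled as normal with mean $\mu_n(x)$ and variance $\sigma^2v_n^2(x)$. Before any interior observation, $s_0/\sigma^2$ has a $\chi^2$ distribution with two degrees of freedom. The updating formulae of [5, Section 3.1], applied to all interior observations, telescope. They show that at iteration $n$ the variable $S_n/\sigma^2$ is $\chi^2$ with $n+1$ degrees of freedom, where

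$$S_n=s_0+\sum_{i=1}^n\frac{(f(x_i)-f(x_{i-1}))^2}{x_i-x_{i-1}}-\frac{(f(b)-f(a))^2}{b-a}.$$

By the Cauchy–Schwarz inequality $S_n\ge s_0$, and $S_n\le s_0+\int_a^b(f')^2$ if $f$ is Lipschitz.

Expectations below refer to this posterior and to an independent standard normal variable $Z$. The expected gain is

$$I_n(x)=E\big(\sigma v_n(x)Z-d_n(x)\big)^+ .$$

At iteration $n$ the algorithm $\mathcal A(s_0)$:

1. chooses a maximizer $y_n$ of $I_n$;
2. observes $f(y_n)$ and updates the data.

All our results hold however ties are broken. Unless a stopping rule is mentioned, the algorithm runs forever. It is *consistent* for $f$ if $f_n^*\to f^*$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$\Psi(z)=E(Z-z)^+=\varphi(z)-z(1-\Phi(z)),\qquad g(u)=2\pi\,\Psi(\sqrt u)^2 .$$

The function $g$ decreases strictly from $1$ to $0$. With $\sigma_n=E\sigma$, we express the gain as a length:

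$$\ell_n(x)=8\pi I_n(x)^2/\sigma_n^2,\qquad \ell_n=\max_x\ell_n(x)=\ell_n(y_n).$$

On a subinterval where $d_n=0$, the maximum of $\ell_n(x)$ is attained only at the midpoint and equals the length of the subinterval.

OBSERVATION 1. *We have $\sigma_n^2\ge S_n/n$ and, for $n\ge2$, $\sigma_n^2\le E\sigma^2=S_n/(n-1)$. At every unobserved point,*

$$\ell_n(x)\ge4v_n^2(x)\,g\!\left(\frac{n\,d_n^2(x)}{s_0\,v_n^2(x)}\right),\tag{1}$$

$$I_n(x)\ge\frac{\sigma_nv_n(x)}{\sqrt{2\pi}}-\frac{d_n(x)}2 .\tag{2}$$

*Proof.* The moments of the $\chi^2$ distribution give the value of $E\sigma^2$ and $\sigma_n=\sqrt{S_n/2}\;\Gamma(\frac n2)/\Gamma(\frac{n+1}2)$. By log-convexity, $\Gamma(\frac{n+1}2)^2\le\frac n2\Gamma(\frac n2)^2$, so $\sigma_n^2\ge S_n/n\ge s_0/n$. Jensen's inequality in $\sigma$ gives $I_n\ge\sigma_nv_n\Psi(d_n/(\sigma_nv_n))$, and (1) follows. For (2), integrate $\sigma v_nZ-d_n$ over $\{Z>0\}$. □

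The next lemma combines a sharpened form of Lemma 1 of [5] with the content of its Lemma 2.

LEMMA 1. *Let $y_n$ divide a subinterval of length $h$ into parts of lengths $p\le q$. Let $\alpha$ and $\beta$ be the depths of the endpoints at distances $p$ and $q$ from $y_n$. Then $\ell_n\le2p$. If $p<q$, then*

$$\alpha<\beta\qquad\text{and}\qquad q<\frac{h\beta}{\alpha+\beta}.$$

*Proof.* By symmetry, let $p$ be the distance from the left endpoint. Put $W=\sigma Z$, $v=v_n(y_n)$, $d=d_n(y_n)$ and $I=I_n(y_n)$. The partial derivatives of $E(vW-d)^+$ in $v$ and $d$ are $A$ and $-B$, where

$$A=E[W;\,W>d/v]\le\sigma_n/\sqrt{2\pi},\qquad B=P(W>d/v)>0 .$$

Moreover $I=Av-Bd$. The maximizer is interior to the subinterval, so $Av'=Bd'$, with $v'=v(q-p)/(2pq)$. Substituting $d=\alpha+pd'=\beta-qd'$ we obtain

$$q(I+B\alpha)=p(I+B\beta)=Avh/2 .$$

Thus $I\le Avh/(2q)$, which gives $\ell_n\le v^2h^2/q^2=ph/q\le2p$. We also obtain $B(p\beta-q\alpha)=(q-p)I$. If $p<q$, this gives $p\beta>q\alpha$, which implies both remaining assertions. □

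Lemma 1 limits the number of iterations at which the gain can be large.

LEMMA 2. *Let $\eta>0$, and let $P_n=\sum_{i=1}^n(x_i-x_{i-1}-\eta)^+$ at iteration $n$. Then*

$$\big(\min\{\ell_n,2\eta\}-\eta\big)^+\le P_n-P_{n+1}.$$

*Proof.* The right side is $(h-\eta)^+-(p-\eta)^+-(q-\eta)^+\ge0$. If $p\ge\eta$, it equals $\eta$. If $p\le\eta/2$, the left side vanishes by Lemma 1. In the remaining case the right side is $\min\{p,h-\eta\}\ge2p-\eta\ge\ell_n-\eta$. □

We can now improve Theorem 2 of [5].

THEOREM 1. *For every $f$ and every initial design, the rule*

$$\text{stop if }\ \max_xI_n(x)\le c\sqrt{S_n}\tag{3}$$

*stops the algorithm at an iteration $N\le m+1+c^{-1}\sqrt{(b-a)/(2\pi)}$.*

*Proof.* Suppose that none of the iterations $m,\dots,N-1$ stops. At each of them $\ell_n>8\pi c^2(n-1)$ by Observation 1. By Lemma 1, $y_n$ is then farther than $4\pi c^2(n-1)$ from all earlier points. These bounds increase with $n$, so at iteration $N$ the subinterval to the right of $y_n$ still has at least this length. Summing gives $2\pi c^2(N-m)(N-m-1)\le b-a$. □

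The order is exact. For a constant function $\ell_n\ge(b-a)/n$, and so $N\ge c^{-1}\sqrt{(b-a)/(8\pi)}$.

## 3. The Case of a Bounded Slope

### 3.1. The critical constant

Let $F(u)=ug(u)$, and define

$$\kappa=\max_{t>0}\int_t^{2t}g(u)\,du\approx0.0441,\qquad\bar\kappa=\max_{u>0}F(u)\approx0.0644 .$$

The function $\Psi$ is log-concave, being the tail integral of the log-concave function $1-\Phi$. Hence $z\Psi(z)$ is strictly log-concave, and $F$ first increases strictly and then decreases strictly. It follows that there is a unique $w>0$ with $F(w)=F(2w)$. The derivative of the integral above is $(F(2t)-F(t))/t$, so $\kappa=\int_w^{2w}g$. We put $r=g(2w)$. Then $g(w)=2r$ and $r<1/2$.

We use the following numerical facts (see Appendix C):

$$0.26<w<0.262,\qquad0.044<\kappa<\bar\kappa<0.065,\qquad F>0.058\ \text{ on }[0.21,2w].\tag{4}$$

### 3.2. Consistency and accuracy of the stopping rule

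The slope needs to be controlled only from one global maximizer $x^*$. We assume that

$$f(x)\ge f^*-L|x-x^*|\qquad\text{for all }x\in[a,b].\tag{5}$$

THEOREM 2. *Let the initial design be balanced, let (5) hold, and let*

$$L^2(b-a)\le\kappa s_0 .\tag{6}$$

*Let $J_m\supset J_{m+1}\supset\cdots$ be closed subintervals of the successive designs which contain $x^*$. Then their lengths satisfy*

$$h_n\le\frac{2w}{\kappa}\,\frac{b-a}{n+1},\tag{7}$$

*and for every $n\ge m$,*

$$f^*-f_n^*\le\frac{6L(b-a)}{n+1},\qquad f^*-f_n^*\le2\max_xI_n(x).$$

*Proof.* For (7), see Appendix A. The first error bound follows from $f^*-f_n^*\le Lh_n/2$ and $w/\kappa<6$.

At the midpoint of $J_n$, (5) gives $d_n\le Lh_n/2-(f^*-f_n^*)$. By (2),

$$\max_xI_n(x)\ge\frac{f^*-f_n^*}2+\left(\frac{\sigma_n\sqrt{h_n}}{2\sqrt{2\pi}}-\frac{Lh_n}4\right).$$

The term in parentheses is nonnegative, because $L^2h_n/\sigma_n^2\le L^2nh_n/s_0\le2w<2/\pi$. □

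The order $L(b-a)/n$ is optimal among deterministic methods. None of them can distinguish the zero function from a tent of slope $L$ placed in its longest unobserved interval.

In [5] the cost $c$ of an observation is also interpreted as an expected accuracy. Below the threshold it gives a guaranteed accuracy.

OBSERVATION 2. *Let $f$ be $L$-Lipschitz, let the initial design be balanced, and take $s_0=L^2(b-a)/\kappa$. Then the rule "stop if $\max_xI_n(x)\le c$" stops at an iteration $N\le m+1+2L(b-a)/c$, and $f^*-f_N^*\le2c$.*

*Proof.* Since $S_n\le(1+\kappa)s_0$, this rule stops no later than (3) does with $c/\sqrt{(1+\kappa)s_0}$ in place of $c$. Apply Theorems 1 and 2, noting that $(1+\kappa)/(2\pi\kappa)<4$. □

Theorem 2 also explains the long interval in the counterexample of [5]. There (5) holds with $L=8$, so failure requires $b-a>\kappa s_0/64$. The test function $(6x-x^2)\sin11x$ on $[0,4]$ in [5, Appendix D] is $99$-Lipschitz. It satisfies (6) for $s_0=10^6$, the largest value tried there.

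### 3.3. The limit points

Consistency in Theorem 2 does not come from density of the observations.

THEOREM 3. *Let $f$ be $L$-Lipschitz. For every $s_0$ and every initial design, each limit point $\bar x$ of $(y_n)$ satisfies $f(\bar x)=\lim f_n^*$. In particular, the observations are not dense unless $f$ is constant. If the design is balanced and (6) holds, the limit points are exactly the global maximizers.*

*Proof.* Take an interval in $[a,b]$ of length $(b-a)n^{-3}$ which contains a record point. It contains a point $x$ at distance at least $(b-a)n^{-3}/(2n+4)$ from all observed points, and $v_n^2(x)$ is at least half this distance. Since $\mu_n$ is $L$-Lipschitz, $d_n(x)=O(n^{-3})$. By (2), there is $C>0$ such that $I_n(y_n)\ge Cn^{-5/2}$ for all large $n$.

Let $y_n\to\bar x$ along a subsequence. Along it, the distance of $y_n$ from the earlier points tends to zero. Hence $\mu_n(y_n)\to f(\bar x)$ and $d_n(y_n)\to\delta:=\lim f_n^*-f(\bar x)\ge0$.

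Suppose that $\delta>0$. We have $(t-d)^+\le t^6/d^5$ for $d>0$, and

$$E\sigma^6=\frac{S_n^3}{(n-1)(n-3)(n-5)}\qquad(n\ge6),$$

with $S_n$ bounded. Thus $I_n(y_n)=O(n^{-3})$ along the subsequence, a contradiction.

Under the additional assumptions $\lim f_n^*=f^*$. Every global maximizer satisfies (5), so it is a limit point by (7). □

### 3.4. Failure above the threshold

THEOREM 4. *Suppose that one of the following holds:*

1. *$L^2(b-a)>\kappa s_0$, and a balanced initial design is suitably chosen;*
2. *$L^2(b-a)>\bar\kappa s_0$, and the initial design is arbitrary.*

*Then there is an $L$-Lipschitz function $f\in C^\infty[a,b]$ for which every run of $\mathcal A(s_0)$ has $\lim f_n^*<f^*$.*

*Proof.* See Appendix B.

Thus the constant in (6) is the best possible. The Lipschitz condition cannot be replaced by a weaker modulus of continuity or by an integral condition either.

OBSERVATION 3. *Fix $s_0$, an initial design, $1\le p<\infty$ and $R>0$. Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(t)/t\to\infty$ as $t\to0$. Then $\mathcal A(s_0)$ is inconsistent for some $f\in C^\infty[a,b]$ with $\|f'\|_p\le R$ and $|f(x)-f(y)|\le\omega(|x-y|)$ for $x\ne y$.*

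*Proof.* Fix $L$ as in case 2. Appendix B gives $L$-Lipschitz counterexamples depending on a parameter $\varepsilon\to0$. Their oscillation is $O(\varepsilon)$, and their derivative is $O(\varepsilon)$ outside an interval of length $O(\varepsilon)$. Hence $\|f'\|_p\to0$. Their modulus of continuity is at most $\min\{Lt,O(\varepsilon)\}$, which lies below $\omega$ for small $\varepsilon$. □

## 4. Conclusion

The parameter $s_0$ was introduced as an initial guess which the data would correct. In the worst case over Lipschitz functions it is never forgotten. It determines the largest slope, $\sqrt{\kappa s_0/(b-a)}$, that the algorithm can handle from every balanced design. Up to that slope no modification is needed to obtain the optimal order of convergence and a stopping rule with guaranteed accuracy.

For any prescribed balanced design, $s_0\ge23L^2(b-a)$ is sufficient and $s_0\le15L^2(b-a)$ is not. We have not determined the exact threshold for the particular design $\{a,b\}$.

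## Appendix

The algorithm is equivariant under affine changes of $x$ and positive rescalings of $f$, provided $s_0$ is rescaled so as to preserve $L^2(b-a)/s_0$. In Appendices A and B we therefore take $[a,b]=[0,1]$ and $s_0=1$.

### A. Proof of Theorem 2

It remains to prove (7). We show that if the subinterval containing $x^*$ stayed long, the gain would stay large for more iterations than Lemma 2 allows.

For real $t\ge m$ put $n=\lfloor t\rfloor$, and write $J(t)=J_n$, $h(t)=h_n$, $\ell(t)=\ell_n$ and

$$u(t)=\kappa\,t\,h(t).$$

Let $\alpha(t)\le\beta(t)$ be the values of $d_n/\sqrt\kappa$ at the endpoints of $J(t)$. Since $L\le\sqrt\kappa$, (5) gives $\alpha+\beta\le h$. At distance $\tau h$ from the shallower endpoint,

$$v_n^2=\tau(1-\tau)h,\qquad d_n/\sqrt\kappa=\tau(\alpha+\beta)+(1-2\tau)\alpha .$$

If some point has $v_n^2\ge\rho h$ and $d_n/\sqrt\kappa\le\theta h$, then (1) and $n\le t$ give

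$$\kappa t\,\ell(t)\ge(2\rho/\theta)^2\,F(\theta^2u/\rho).\tag{8}$$

The midpoint always allows $\rho=1/4$ and $\theta=1/2$, so

$$\ell(t)\ge h\,g(u)=F(u)/(\kappa t).\tag{9}$$

We claim that $u(t)<2w$ for all $t\ge m$. Letting $t\uparrow n+1$ then gives (7).

The design is balanced, so $u(m)\le2\kappa<w$. The function $u$ is right-continuous and piecewise linear, and it jumps only downward. If the claim fails, there is therefore a first $T$ with $u(T)=2w$, and $u<2w$ before $T$. Put $H=h(T)$, so that $h(t)\ge H$ for $t\le T$. Set $\ell(t)=\infty$ for $t<m$, and define

$$\xi=\kappa tH\in[0,2w],\qquad e(\xi)=\min\{\ell(t)/H,\,2r\}.$$

*Step 1: an upper bound.* Apply Lemma 2 with $\eta=rH$. Since $r<1/2$ and the design is balanced, every initial subinterval is longer than $\eta$. Thus $P_m=1-m\eta$. At iteration $\lfloor T\rfloor+1$ some subinterval has length at least $H/2>\eta$, so $P_{\lfloor T\rfloor+1}>0$. Summing the lemma over $m\le n\le\lfloor T\rfloor$ and adding the contribution $m\eta$ of $[0,m)$ gives

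$$\int_0^T\big(\min\{\ell(t),2\eta\}-\eta\big)^+dt<1,\qquad\text{that is,}\qquad\int_0^{2w}(e-r)^+d\xi<\kappa .$$

On $[0,w]$ we have $e=2r$. This is clear for $t<m$. If $u\le w$, then (9) gives $\ell\ge Hg(w)=2rH$. If $w<u\le2w$, it gives $\ell/H\ge F(u)/\xi\ge F(w)/w=2r$. Consequently

$$\int_w^{2w}e(\xi)\,d\xi=\int_0^{2w}(e-r)\,d\xi<\kappa .\tag{10}$$

From now on $w<\xi\le2w$. In this range $t>m$ and $\xi\le u\le2w$, so $h(t)=Hu/\xi<2H$. Also $g(\xi)\le2r$, and (9) and (4) give

$$e(\xi)\ge F(w)/\xi>0.058/\xi .\tag{11}$$

*Step 2: times at which $e\ge g$.* If $h(t)=H$, then $e(\xi)\ge g(\xi)$ by (9).

Call $t$ *critical* if $\alpha>h/4$ and $\alpha+\beta>0.9h$. If $t$ is not critical, we may use $\rho=0.24$ and $\theta=0.45$ in (8): take $\tau=0.4$ when $\alpha\le h/4$, and $\tau=0.5$ when $\alpha+\beta\le0.9h$. Since $27u/32\in[0.21,2w]$,

$$\xi\,\ell(t)/H\ge(16/15)^2F(27u/32)>(16/15)^2\cdot0.058>0.065>F(\xi).$$

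So again $e(\xi)\ge g(\xi)$. Because $\int_w^{2w}g=\kappa$, inequality (10) forces the existence of a critical time $t_0$ in our range with $h':=h(t_0)>H$.

*Step 3: after a critical time.* The interval $J(t_0)$ is replaced by one of its two parts at an integer time $t_1\le T$. Depths of observed points never decrease, so it is still critical when it is divided. Let $\alpha,\beta$ denote its scaled endpoint depths at that iteration.

Since $H>h'/2$, the interval $J(T)$ lies in the strictly longer part. By Lemma 1, this part contains the deeper endpoint, and its length $q$ satisfies

$$H\le q<\frac{h'\beta}{\alpha+\beta}\le h'-\alpha<\frac34h',\qquad\beta>\frac{\alpha+\beta}{h'}\,q>0.9q .$$

As $\kappa t_1h'\le2w$, we get $\kappa t_1H<3w/2$.

Each later division of $J(t)$ up to time $T$ again retains the strictly longer part, and hence the deeper endpoint. Thus $\beta(t)>0.9h(t)$, and therefore $\alpha(t)<0.1h(t)$, for $t_1\le t\le T$. At these times $\tau=0.3$ allows $\rho=0.21$ and $\theta=0.34$ in (8).

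For $\xi\ge3w/2$ the argument $\theta^2u/\rho$ lies in $[0.21,2w]$, so

$$\xi\,\ell(t)/H\ge(21/17)^2\cdot0.058>0.087 .$$

Also $2r\xi\ge\frac32F(w)>0.087$. Hence $e(\xi)>0.087/\xi$ on $[3w/2,2w]$. Together with (11), this gives

$$\int_w^{2w}e\,d\xi\ge0.058\log\tfrac32+0.087\log\tfrac43>0.048>\bar\kappa\log2\ge\kappa ,$$

which contradicts (10). □

### B. Proof of Theorem 4

As in [5] and [2], a plateau occupies the algorithm while a peak is hidden elsewhere. The new task is to hide the peak with the smallest possible slope. We first need an upper bound on the gain.

LEMMA 3. *At an iteration $n\ge2$, let both endpoints of a subinterval of length $h$ have depth $\varepsilon$, and let*

$$0<\lambda'\le\frac{4\varepsilon^2}{h^2}\,\frac{n-1}{nS_n}.$$

*Then on this subinterval*

$$\sqrt{\ell_n(x)}\le\sqrt{h\,g(\lambda'nh)}+\sqrt{h/(n-1)} .$$

*Proof.* The gain is largest at the midpoint, where $\sqrt{\ell_n(x)}=\sqrt{2\pi h}\,E(VZ-z)^+$ with $V=\sigma/\sigma_n$ and $z=2\varepsilon/(\sigma_n\sqrt h)$. By Observation 1, $z^2\ge\lambda'nh$ and $E(V-1)^2\le1/(n-1)$. The derivative of $s\mapsto E(sZ-z)^+$ is $\varphi(z/s)\le1/\sqrt{2\pi}$. Hence $E(VZ-z)^+\le\Psi(z)+E|V-1|/\sqrt{2\pi}$, and the bound follows. □

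*Case 1.* Choose $\kappa<\lambda'<\lambda<L^2$. Extend the restriction of $g$ to $[w,2w]$ to a function $G$ on $(0,\infty)$ by the rule $G(2u)=G(u)/2$. Since $g(2w)=g(w)/2$, the function $G$ is continuous and strictly decreasing. It satisfies

$$G\ge g,\qquad uG(u)\le\bar\kappa,\qquad\int_u^{2u}G=\kappa\quad\text{for all }u>0 .$$

The first inequality holds because $uG(u)\ge F(w)\ge F(u)$ outside $[w,2w]$.

Define $u_1$ by $G(u_1)=2$. For a large integer $k$ put $h=u_1/(\lambda'k)$. The initial design consists, from left to right, of:

- the subintervals $[0,h]$ and $[h,2h]$;
- $k$ subintervals of lengths $hG(\lambda'jh)$, for $j=k,\dots,2k-1$;
- the remaining interval, of length $R$, cut into $\lfloor R/h\rfloor$ equal parts.

By convergence of Riemann sums, $R\to1-\kappa/\lambda'>0$ as $k\to\infty$. All lengths lie in $[h,2h]$, so the design is balanced.

Let $\varepsilon=\sqrt\lambda\,h/2$. Take a smooth nondecreasing $L$-Lipschitz function $f_0$ equal to $-\varepsilon$ on $[0,h]$ and to $0$ on $[2h,1]$. In a run on $f_0$ the record is always $0$, and $S_n\le1+L^2h$. Since $n\ge k$, Lemma 3 applies to $[0,h]$ at every iteration at which it is still undivided, provided $k$ is large.

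Subintervals of the plateau $[2h,1]$ can only be halved. Let $\Delta$ be the length of the longest one at iteration $n$, so that $\ell_n\ge\Delta\ge(1-2h)/n$. Write $\Delta=hG(U)$ and $U=2^iU_0$, with an integer $i\ge0$ and $u_1\le U_0<2u_1$.

Each initial subinterval of the second group is longer than $2^{i-1}\Delta$, so it now has at least $2^i$ pieces. Those with $\lambda'jh<U_0$ are longer than $2^i\Delta$ and have at least $2^{i+1}$ pieces. There are at least $U_0/(\lambda'h)-k$ of the latter. Counting the third group too,

$$n\ge\frac U{\lambda'h}+\frac R\Delta\ge\frac U{\lambda'h}\Big(1+\frac{\lambda'R}{\bar\kappa}\Big).$$

Thus $\lambda'nh\ge(1+\delta)U$, with $\delta>0$ independent of $n$ and of large $k$. The ratio $G((1+\delta)U)/G(U)$ is continuous, less than $1$, and invariant under doubling of $U$. It is therefore bounded by some $\gamma<1$, and $hg(\lambda'nh)\le\gamma\Delta$.

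By Lemma 3, for large $k$, all $n\ge m$ and all $x\in[0,h]$,

$$\sqrt{\ell_n(x)}\le\sqrt{\gamma\Delta}+\sqrt{h/(n-1)}<\sqrt\Delta .$$

Hence no point of $(0,h)$ is ever observed.

Since $Lh/2>\varepsilon$, we can add to $f_0$ a smooth bump supported in $(0,h)$, with slope at most $L$ and height greater than $\varepsilon$. By induction, every run on the resulting $f$ is a run on $f_0$. Thus $f_n^*=0<f^*$ for all $n$.

*Case 2.* Choose $\bar\kappa<\lambda'<\lambda<L^2$, and $\theta>0$ with $\bar\kappa/\lambda'<1-3\theta$. Fix a smooth $\zeta:[0,1]\to[0,1]$ equal to $1$ on $[0,\theta]$ and to $0$ on $[2\theta,1]$. Let $\delta_0$ be the length of the leftmost initial subinterval. For a large integer $k$ put

$$\delta_k=2^{-k}\delta_0,\qquad\varepsilon=\sqrt\lambda\,\delta_k/2,\qquad f_0=-\varepsilon\zeta .$$

In a run on $f_0$ the record is always $0$, and $S_n\le1+O(\varepsilon^2)$.

On the zero function the algorithm always halves a longest subinterval. Fix $n_0\ge m$ such that $\lambda(1-1/n_0)>\lambda'$ and such that, in every run on the zero function, all subintervals are shorter than $\theta$ at iteration $n_0$.

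Up to iteration $n_0$, any subsequential limit as $k\to\infty$ of runs on $f_0$ is a run on the zero function. This follows by induction on $n$: if the designs converge to a design with distinct points, then $I_n$ converges uniformly, and limits of maximizers are maximizers. Therefore, for large $k$ and uniformly over runs, all subintervals at iteration $n_0$ are shorter than $\theta$, and the leftmost has length $(1+o(1))2^{-j}\delta_0$ for some integer $0\le j\le n_0$.

From then on the leftmost subinterval has equal endpoint depths, so by Lemma 1 it can only be halved. Suppose that it has been halved $k-j$ more times, so that its length is $h=(1+o(1))\delta_k$. For large $k$ Lemma 3 applies, and on this subinterval

$$\sqrt{n\ell_n(x)}\le\sqrt{\bar\kappa/\lambda'}+\sqrt{2h}<\sqrt{1-3\theta}.$$

The subintervals contained in $[2\theta,1]$ have depth zero and total length at least $1-3\theta$. Hence $n\ell_n\ge1-3\theta$, and the leftmost subinterval is never divided again.

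So an interval $(0,(1-o(1))\delta_k)$ is avoided by all runs. As $L>\sqrt\lambda$, for large $k$ it supports a smooth bump with slope at most $L$ and height greater than $\varepsilon$. For large $k$ the function $f_0$ is also $L$-Lipschitz, and it is constant on the support of the bump. We conclude as in case 1. □

### C. Numerical Values

To four decimals:

| $u$ | 0.21 | 0.26 | 0.52 | 0.262 | 0.524 |
|---|---|---|---|---|---|
| $F(u)$ | 0.0587 | 0.0620 | 0.0621 | 0.0621 | 0.0620 |

By unimodality, $0.26<w<0.262$ and $F>0.058$ on $[0.21,2w]$.

Put $Q=1-\Phi$. The maximum $\bar\kappa\approx0.0644$ is attained at $u=z^2$, where $\varphi(z)=2zQ(z)$, that is, $z\approx0.6120$. Differentiation shows that

$$\int_{z_1^2}^{z_2^2}g(u)\,du=\pi\Big[(z^4+1)Q^2+2z(1-z^2)\varphi Q+(z^2-2)\varphi^2\Big]_{z_1}^{z_2}.$$

The choice $z_1=0.51$, $z_2=0.51\sqrt2$ already gives $\kappa>0.0440$. Solving $F(w)=F(2w)$ gives $w\approx0.2611$ and $1/\kappa\approx22.7$. Finally $\kappa=\int_w^{2w}F(u)\,du/u\le\bar\kappa\log2$, which completes (4).
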